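# On the Best Possible Budget Balance in Traveling Salesman Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the cost of a traveling salesman game a stable allocation can recover, for non-negative costs that obey the triangle inequality. For every odd $n\ge3$, we give an $n$-player game with asymmetric costs in which no stable allocation has a budget balance guarantee below $3(n-1)/(2n)$. In the limit this raises the known lower bound from $4/3$ to $3/2$, and it separates asymmetric from symmetric games. The bound is exact for the semicore, where only coalitions of size $1$ and $n-1$ may object: there, every game with $n\ge3$ players achieves this guarantee. We then prove that the worst-case Held-Karp integrality gap, symmetric or asymmetric, is unchanged when restricted to games with a nonempty core. For symmetric costs, finding an $\alpha$-core allocation in these games is as hard as estimating the optimal tour cost of an arbitrary metric instance within a factor $\alpha+\varepsilon$. Finally, we show that the separation problem left open by Toriello and Uhan is NP-complete. Their question of whether a guarantee of $2$ can be forced remains open.

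## 1 Introduction

When several parties share a vehicle, they need a division of its cost that none of them wishes to walk away from. In a *traveling salesman game*, the *players* $N=\{1,\dots,n\}$ are served from a common depot, and $v(S)$ is the cost of a cheapest tour through the depot and the players in $S\subseteq N$. For $\alpha\ge1$, a cost allocation $\chi\in\mathbb R^N$ belongs to the *$\alpha$-core* (Faigle and Kern 1993) if

$$\sum_{i\in N}\chi_i\ge\frac1\alpha v(N),\tag{1a}$$

$$\sum_{i\in S}\chi_i\le v(S)\qquad\text{for all }\emptyset\ne S\subsetneq N.\tag{1b}$$

An allocation satisfying (1a) has *budget balance guarantee* $\alpha$, and one satisfying (1b) is *stable*. The case $\alpha=1$ gives the *core*. Imposing (1b) only for $|S|=1$ and $|S|=n-1$ gives the *$\alpha$-semicore* (Young 1994; Besson-Niebles et al. 2025). Under these weaker constraints, no player wants to leave alone, and the other players do not want to expel anyone.

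The core of a traveling salesman game can be empty (Tamir 1989; Potters et al. 1992), so one would like to know the smallest achievable $\alpha$ and how to achieve it. Faigle et al. (1998), for symmetric costs, and Toriello and Uhan (2013), for asymmetric costs, constructed stable allocations whose guarantee is the integrality gap of the Held-Karp relaxation. Write $\alpha_{\rm HKS}$ and $\alpha_{\rm HKA}$ for the worst-case gaps in the two settings. Karlin et al. (2022) proved that $\alpha_{\rm HKS}<3/2$, and the value is conjectured to be $4/3$. The gap $\alpha_{\rm HKA}$ is at least $2$ (Charikar et al. 2006). Svensson et al. (2020) showed that it is finite, and Hajiaghayi and Yun (2026) bounded it by $12.27$.

Much less is known about the games themselves. To our knowledge, the best lower bound on $\alpha$, even for asymmetric costs, is still the $4/3$ obtained by Faigle et al. (1998) from Euclidean instances. Toriello and Uhan (2013) asked whether asymmetric costs can force a guarantee of $2$. They also found a game with a nonempty core in which their allocation has guarantee $10/9$. This led them to propose optimizing over all allocations that are stable for the relaxation. They left open the complexity of the resulting separation problem, the "prize-collecting fractional TSP."

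In this paper, we address these issues in turn. We first construct asymmetric games whose best possible guarantee is at least $3(n-1)/(2n)$, for every odd $n\ge3$. For large $n$, these games are worse than every symmetric game. We prove a matching upper bound for the semicore, using the following inequality: in any traveling salesman game, the marginal costs of any three players sum to at most $v(N)$. In the language of Besson-Niebles et al. (2025), a subsidy of one third of the tour cost always makes the semicore nonempty, and no smaller fraction suffices for all asymmetric games.

We then determine how far the Held-Karp allocation can be from the best stable allocation. The loss of $10/9$ can be pushed arbitrarily close to the full worst-case integrality gap, in games whose core is nonempty. In particular, the $4/3$ conjecture is equivalent to its restriction to such games. For symmetric costs, the construction also turns any efficient allocation algorithm into an algorithm for estimating tour costs with essentially the same guarantee. Finally, we show that optimizing over allocations stable for the relaxation gains at most a factor $n/(n-1)$, and that its separation problem is NP-complete.

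Our upper bound applies to the semicore only. We do not determine the worst-case guarantee under the full constraints (1b), nor whether it reaches $2$.

## 2 Games, relaxations and marginal costs

The vertex $0$ is the depot, and each ordered pair of distinct vertices in $N\cup\{0\}$ has a cost $c_{ij}\ge0$. Throughout, the costs obey the triangle inequality, and they may be asymmetric unless we say otherwise. A closed walk can therefore be shortcut to a cycle on any subset of its vertices at no extra cost. Hence $v$ is monotone and subadditive, with $v(\emptyset)=0$. We write $x(Y)=\sum_{y\in Y}x_y$, and $c(W)$ for the cost of a walk $W$.

For a nonempty coalition $S$, the *Held-Karp bound* $v_{\rm LP}(S)$ is the optimal value of the following program on the complete digraph with vertices $S\cup\{0\}$, where $\delta^+$ and $\delta^-$ denote leaving and entering arcs:

$$
\begin{aligned}
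{\rm LP}(S):\ \min_{x\ge0}\quad&\sum_a c_ax_a&&&&\text{(2a)}\\
\text{s.t.}\quad&x(\delta^+(\{i\}))=x(\delta^-(\{i\}))=1&&\text{for all }i\in S\cup\{0\},&&\text{(2b)}\\
&x(\delta^+(T))\ge1&&\text{for all }\emptyset\ne T\subsetneq S\cup\{0\}.&&\text{(2c)}
\end{aligned}
$$

The gap $\alpha_{\rm HKA}$ is the supremum of $v(N)/v_{\rm LP}(N)$ over all games with $v(N)>0$, and $\alpha_{\rm HKS}$ is the same supremum over symmetric games. An allocation is *stable for the relaxation* if it satisfies (1b) with $v_{\rm LP}$ in place of $v$. The allocations of Faigle et al. (1998) and Toriello and Uhan (2013) are of this kind.

We use two known facts about the relaxation. The first is the *parsimonious property* (Goemans and Bertsimas 1993; Nguyen 2011): the optimal value is unchanged if (2b) is weakened to $x(\delta^+(\{i\}))=x(\delta^-(\{i\}))$.

The second is that $v_{\rm LP}$ is monotone. This follows from the splitting-off theorem of Mader (1982). Suppose that a vertex of a directed multigraph has equal in- and out-degree, and that every ordered pair of other vertices is joined by $k$ arc-disjoint paths. The theorem states that the arcs at that vertex can be paired and shortcut while preserving the latter property. One applies it to an integer multiple of a rational optimal solution.

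**Lemma 1.** *Let $n\ge2$. A stable allocation $\chi$ satisfies*

$$\chi(N)\le\frac1{n-1}\sum_{i\in N}v(N\setminus\{i\})\le\frac n{n-1}\,v(N).$$

*If $\chi$ is stable for the relaxation, the same holds with $v_{\rm LP}$ in place of $v$.*

*Proof.* Sum the stability constraints of the coalitions $N\setminus\{i\}$, and use monotonicity. □

This averaging argument is standard; see, for example, Zou et al. (2023) and Besson-Niebles et al. (2025).

The *marginal cost* of player $i$ is $m_i=v(N)-v(N\setminus\{i\})\ge0$. A closed walk through $i$ and at least one other vertex can be spliced into an optimal tour for $N\setminus\{i\}$. Therefore,

$$m_i\le c(W)\qquad\text{for every closed walk }W\text{ through }i\text{ and another vertex.}\tag{3}$$

In particular, $m_i\le v(\{i\})$.

## 3 Budget balance with asymmetric costs

Our lower bound comes from a one-way ring road on which the vehicle cannot serve two adjacent stops in the same pass. Let $n\ge3$ be odd, let $\ell=n+1$, and identify $N\cup\{0\}$ with the integers modulo $\ell$. The *ring game* has costs

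$$c_{ij}=\min\{t\in\mathbb Z:\ t\ge2,\ t\equiv j-i\pmod\ell\}\qquad\text{for all }i\ne j.\tag{4}$$

For distinct $h,i,j$, the integer $c_{hi}+c_{ij}$ is at least $2$ and is congruent to $j-h$. It is therefore at least $c_{hj}$, and the triangle inequality holds.

**Lemma 2.** *In the ring game, $v(N)\ge3\ell$, and $v(N\setminus\{i\})\le2\ell$ for every $i\in N$.*

*Proof.* By (4), the cost of every cycle is a multiple of $\ell$. A tour for $N$ has $\ell$ arcs, so it costs at least $2\ell$, with equality only if every arc has the form $(j,j+2)$. Since $\ell$ is even, such arcs never join an even vertex to an odd one. Equality is thus impossible, and $v(N)\ge3\ell$.

For $i\in N$, consider the cycle

$$i+1,\ i+3,\ \dots,\ i+\ell-1,\ \ i+2,\ i+4,\ \dots,\ i+\ell-2,\ \ i+1.$$

It visits every vertex except $i$. The arcs $(i-1,i+2)$ and $(i-2,i+1)$ cost $3$ each, and the other $\ell-3$ arcs cost $2$ each. The total is $2\ell$. □

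The ring game resembles a hypohamiltonian digraph, that is, one which has no Hamiltonian cycle but acquires one when any vertex is deleted. Grötschel and Wakabayashi (1981) used such digraphs to derive facets of the monotone asymmetric traveling salesman polytope. What matters here is the size of the effect: every player has marginal cost at least $v(N)/3$, however many players there are.

The next lemma shows that one third is the limit. For $n=3$, its inequality follows from the nonemptiness of the core of three-player games (Potters et al. 1992). We prove it for any three players of a game of any size.

**Lemma 3.** *In every traveling salesman game, any three distinct players $h,i,j$ satisfy*

$$m_h+m_i+m_j\le v(N).\tag{5}$$

*Proof.* Let $T_h$, $T_i$ and $T_j$ be optimal tours for $N\setminus\{h\}$, $N\setminus\{i\}$ and $N\setminus\{j\}$. Both $T_i$ and $T_j$ pass through $h$. Cut them open there, so that each becomes a path from a first copy of $h$ to a last copy of $h$.

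The player $j$ is an interior vertex of $T_i$. Call the vertices before $j$ on $T_i$ *early*, and those after $j$ *late*. The first copy of $h$ is early and the last copy is late. Every vertex of $T_j$ other than $i$ now has a label.

First, suppose that $T_j$ has an arc $(y,z)$ with $y$ early and $z$ late. Let $P$ be the part of $T_i$ from $y$ to $z$, which contains $j$. Replacing $(y,z)$ by $P$ in $T_j$ gives a closed walk through all vertices, so

$$m_j\le c(P)-c_{yz}.$$

Replacing $P$ by $(y,z)$ in $T_i$ gives a closed walk through $h$. This walk contains another vertex, because $y$ and $z$ are consecutive on $T_j$ and so cannot both be copies of $h$. By (3),

$$m_h\le c(T_i)-c(P)+c_{yz}.$$

Adding the two inequalities gives $m_h+m_j\le c(T_i)=v(N)-m_i$, which is (5).

Next, suppose that $T_j$ has no such arc. Moving forward from the first copy of $h$, we see that every vertex before $i$ on $T_j$ is early. Moving backward from the last copy, we see that every vertex after $i$ is late. So the vertices before $i$ on $T_j$ are exactly the vertices before $j$ on $T_i$, and likewise for the vertices after them.

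We can therefore form two tours for $N$. One follows $T_j$ up to $i$, takes the arc $(i,j)$, and follows $T_i$ from $j$ to the end. The other follows $T_i$ up to $j$, takes the arc $(j,i)$, and follows $T_j$ from $i$ to the end. Summing their costs,

$$2v(N)\le c(T_i)+c(T_j)+c_{ij}+c_{ji}\le c(T_i)+c(T_j)+c(T_h),$$

where the second inequality holds because $T_h$ visits both $i$ and $j$. The right-hand side equals $3v(N)-m_h-m_i-m_j$, and (5) follows. □

These lemmas give our first main result.

**Theorem 4.** *Let $n\ge3$ and*

$$\alpha_n=\frac{3(n-1)}{2n}.$$

*(a) If $n$ is odd, the $\alpha$-semicore of the $n$-player ring game, and hence its $\alpha$-core, is empty for every $\alpha<\alpha_n$.*

*(b) Every $n$-player traveling salesman game has a non-negative allocation in its $\alpha_n$-semicore.*

*Proof.* (a) The proof of Lemma 1 uses only the coalitions $N\setminus\{i\}$, so it applies to semicore allocations. With Lemma 2, it gives

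$$\chi(N)\le\frac{2\ell n}{n-1}\le\frac{2n}{3(n-1)}\,v(N)=\frac{v(N)}{\alpha_n}.$$

(b) Write $V=v(N)$, and let

$$t=V-\frac V{\alpha_n}=\frac{n-3}{3(n-1)}\,V.$$

Then $0\le t\le V/3$ and $n(V/3-t)=V-t$. Define $b_i=\max\{m_i-t,0\}$ and $U=\{i\in N:b_i>0\}$.

We claim that $b(N)\le V-t$. This is clear if $U$ is empty. If $1\le|U|\le2$, then Lemma 3 and the non-negativity of marginal costs give $m(U)\le V$, so $b(N)=m(U)-|U|t\le V-t$. If $|U|\ge3$, averaging (5) over the triples in $U$ gives $m(U)\le|U|V/3$. Hence

$$b(N)\le|U|(V/3-t)\le n(V/3-t)=V-t.$$

We also have $b_i\le m_i\le v(\{i\})$ for every $i$, and $\sum_i v(\{i\})\ge V\ge V-t$ by subadditivity. So there is an allocation $\chi$ with $b_i\le\chi_i\le v(\{i\})$ for all $i$ and $\chi(N)=V-t=V/\alpha_n$. It is non-negative, and for every player $i$,

$$\chi(N\setminus\{i\})\le(V-t)-(m_i-t)=v(N\setminus\{i\}).\qquad\square$$

The bound $\alpha_n$ exceeds $4/3$ for every odd $n\ge11$, and it tends to $3/2$. Every symmetric game has a nonempty $\alpha_{\rm HKS}$-core (Faigle et al. 1998), and $\alpha_{\rm HKS}<3/2$ (Karlin et al. 2022). We obtain the following separation.

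**Corollary 5.** *There is a constant $\alpha<3/2$ such that the $\alpha$-core is nonempty for every symmetric traveling salesman game, and empty for some asymmetric one.*

The lower bound also carries over to the strongly $k$-connected Eulerian graph games of Toriello and Uhan (2013). In these games, a coalition buys a directed multigraph on its members and the depot, with all in- and out-degrees equal to $k$ and at least $k$ arcs leaving every nonempty proper vertex set. Under the costs (4), the grand coalition's multigraph has $k\ell$ arcs, not all of cost $2$. It decomposes into cycles, so its cost is a multiple of $\ell$, and hence at least $(2k+1)\ell$. Each coalition $N\setminus\{i\}$ can instead buy $k$ copies of the cycle in Lemma 2. Summing their stability constraints shows that no stable allocation has a guarantee below $(1+\frac1{2k})(1-\frac1n)$.

## 4 Integrality gaps of games with a nonempty core

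We now transform an arbitrary game into one with a nonempty core, losing almost none of its integrality gap. Moving the depot far away makes the core nonempty, but the long trip to the depot dilutes the gap. We show that a single trip of fixed length stabilizes arbitrarily many nested copies of the game. Recursive instances in which every level has the same total cost are familiar from Charikar et al. (2006), who used them to increase the gap. Here the recursion serves to produce stability.

Fix a game $(N,v)$ with $V=v(N)>0$. Choose *prices* $p\in\mathbb R^N_{\ge0}$ such that

$$v(S)+p(N\setminus S)\ge V\qquad\text{for all }S\subseteq N.\tag{6}$$

For example, $p_i=V$ for all $i$ always works. Let $K=p(N)$, which is positive by the case $S=\emptyset$, and let $q_i=p_i/K$. For a word $\sigma=i_1\cdots i_d$ over the alphabet $N$, let $|\sigma|=d$ and $q_\sigma=q_{i_1}\cdots q_{i_d}$. The empty word $o$ has $q_o=1$. For each $d$, the weights of the words of length $d$ sum to $1$.

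For an integer $L\ge1$, the players of the *nested game* $(N^L,v^L)$ are the words of length at most $L$, including $o$. Its depot is a new vertex $0^*$. Its costs are the shortest path distances in a digraph consisting of the following *blocks*:

- The first block has the two arcs $(0^*,o)$ and $(o,0^*)$, each of cost $K/2$.
- For each word $\sigma$ with $|\sigma|<L$, the block $B_\sigma$ is a copy of the original complete digraph, with costs multiplied by $q_\sigma$. The word $\sigma$ plays the part of the depot, and $\sigma i$ plays the part of player $i$.

The resulting costs obey the triangle inequality, and they are symmetric if the original costs are.

**Lemma 6.** *The nested game satisfies*

$$v^L(N^L)=K+LV,\qquad v^L_{\rm LP}(N^L)\le K+L\,v_{\rm LP}(N),$$

*and its core contains the allocation*

$$\chi_\sigma=\begin{cases}(K+LV)\,q_\sigma&\text{if }|\sigma|=L,\\0&\text{otherwise.}\end{cases}\tag{7}$$

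*Proof.* Fix a nonempty coalition $S\subseteq N^L$. Call a word *reached* if it is a prefix, not necessarily proper, of a member of $S$. Let $f_d$ be the total weight of the reached words of length $d$. Then

$$1=f_0\ge f_1\ge\dots\ge f_L,\qquad\chi(S)=(K+LV)f_L.$$

For a reached word $\sigma$ with $|\sigma|<L$, let $S_\sigma=\{i\in N:\sigma i\text{ is reached}\}$.

Expand an optimal tour for $S$ into a closed walk in the digraph of blocks. The blocks are joined in a tree at cut vertices. The walk therefore uses both arcs of the first block and visits every reached word. Moreover, whenever it leaves a block at a vertex, it can return to that block only at the same vertex. So for a reached word $\sigma$ with $|\sigma|<L$, the arcs it uses in $B_\sigma$ form a closed walk, possibly with no arcs, through $\sigma$ and all $\sigma i$ with $i\in S_\sigma$. By (6), these arcs cost at least

$$q_\sigma v(S_\sigma)\ge q_\sigma V-K\Big(q_\sigma-\sum_{i\in S_\sigma}q_{\sigma i}\Big).$$

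Summed over the reached words of length $d$, the right-hand side equals $Vf_d-K(f_d-f_{d+1})$. The terms involving $K$ telescope, and so

$$
\begin{aligned}
v^L(S)&\ge K+\sum_{d=0}^{L-1}\big(Vf_d-K(f_d-f_{d+1})\big)\\
&=Kf_L+V\sum_{d=0}^{L-1}f_d\ \ge\ (K+LV)f_L\ =\ \chi(S).
\end{aligned}
$$

This proves stability. Taking $S=N^L$, it also shows that $v^L(N^L)\ge K+LV=\chi(N^L)$. Splicing together an optimal tour from every block gives the reverse inequality, so $\chi$ is in the core.

For the relaxation, put a copy of an optimal solution of ${\rm LP}(N)$ on each block $B_\sigma$, and put value $1$ on both arcs of the first block. The resulting vector has equal in- and out-degree at every vertex. Every nonempty proper vertex set splits some block, so the vector satisfies (2c). Its cost is at most $K+Lv_{\rm LP}(N)$, and the parsimonious property completes the proof. □

Since $K$ does not depend on $L$, we obtain our second main result.

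**Theorem 7.** *The supremum of $v(N)/v_{\rm LP}(N)$ over traveling salesman games with a nonempty core is $\alpha_{\rm HKA}$. Moreover, for every $1\le\alpha<\alpha_{\rm HKA}$, there is a game with a nonempty core in which no allocation stable for the relaxation has budget balance guarantee $\alpha$. Both statements also hold for symmetric games, with $\alpha_{\rm HKS}$ in place of $\alpha_{\rm HKA}$.*

*Proof.* Choose a game with $V/v_{\rm LP}(N)>\alpha$, symmetric if required. By Lemma 6, its nested game has a nonempty core, and its integrality gap is at least

$$\frac{K+LV}{K+Lv_{\rm LP}(N)}.$$

This ratio tends to $V/v_{\rm LP}(N)$ as $L\to\infty$, which proves the statement about the supremum.

The nested game has at least $L+1$ players. By Lemma 1, an allocation stable for its relaxation recovers at most $(1+1/L)(K+Lv_{\rm LP}(N))$. For large $L$, this is less than $(K+LV)/\alpha$. □

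In particular, for every $\varepsilon>0$, there is an asymmetric game whose entire cost can be allocated stably, although allocations stable for the relaxation recover at most a fraction $1/2+\varepsilon$ of it.

One might hope to do better with a different efficient method. Bläser and Shankar Ram (2008) proved that deciding whether the $\alpha$-core is nonempty is NP-hard for some $\alpha>1$. The next result applies even when the core is promised to be nonempty, and it preserves the approximation factor.

**Theorem 8.** *Fix $\alpha\ge1$. Suppose that a polynomial-time algorithm returns an allocation in the $\alpha$-core of every symmetric traveling salesman game with rational costs and a nonempty core. Then, for every fixed $\varepsilon>0$, the optimal tour cost of any symmetric instance with rational costs obeying the triangle inequality can be estimated within a factor $\alpha+\varepsilon$ in polynomial time.*

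*Proof.* Root a minimum spanning tree of the instance at $0$. If its cost is zero, then $V=0$ and we are done. Otherwise, let $p_i$ be twice the cost of the edge from $i$ to its parent.

Take an optimal tour for $S$, and add a round trip from each $i\in N\setminus S$ to its parent. Following parents from any such $i$ eventually leads to $S\cup\{0\}$, so the result is connected and Eulerian. Hence (6) holds. Also $K\le2V$, because a tour contains a spanning tree.

For fixed $L$, the nested game can be built in polynomial time, without knowing $V$. Its core is nonempty by Lemma 6. Let $\chi$ be the allocation returned by the algorithm. By (1a) and Lemmas 1 and 6,

$$\frac V\alpha\le\frac{\chi(N^L)}L\le\Big(1+\frac1L\Big)\Big(1+\frac2L\Big)V.$$

It remains to choose $L$ so that $\alpha(1+1/L)(1+2/L)\le\alpha+\varepsilon$. □

The gap reduction of Karpinski et al. (2015) shows that estimating the optimal cost of a symmetric metric tour within any factor below $123/122$ is NP-hard. So, unless ${\rm P}={\rm NP}$, no algorithm as in Theorem 8 exists for $\alpha<123/122$. More generally, any efficient allocation method with a worst-case guarantee below $\alpha_{\rm HKS}$ would give a better worst-case estimate of the tour cost than the Held-Karp bound does.

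## 5 The prize-collecting fractional TSP

To optimize over the allocations that are stable for the relaxation, Toriello and Uhan (2013) proposed solving the separation problem

$$\min_{\emptyset\ne S\subsetneq N}\{v_{\rm LP}(S)-\chi(S)\}.\tag{8}$$

Lemma 1 shows that this approach improves on their allocation by a factor of at most $n/(n-1)$. We now show that (8) is also intractable. Although the tour may be fractional, the choice of coalition is not, and this choice can encode the edges of an integral tour.

**Theorem 9.** *Given rational costs and a rational allocation $\chi$, it is NP-complete to decide whether (8) is negative, even when the costs are symmetric and take only the values $1$ and $2$.*

*Proof.* The problem is in NP because ${\rm LP}(S)$ can be solved in polynomial time. We reduce from the undirected Hamiltonian cycle problem (Karp 1972). Let $G$ be a simple graph with vertices $R\cup\{0\}$ and edges $E$, and let $r=|R|$. We may assume $r\ge3$ and $|E|>r+1$, as the other instances are easy.

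Let $N=R\cup E$. The cost between a player $e\in E$ and either endpoint of $e$ is $1$, in both directions. All other costs are $2$, so the triangle inequality holds. Define

$$\chi_e=1\quad\text{for }e\in E,\qquad\chi_i=1+\frac{r+1}{r^2}\quad\text{for }i\in R.$$

For every nonempty $S$, constraints (2b) imply $v_{\rm LP}(S)\ge|S|+1$. If $R\not\subseteq S$, then $\chi(S)\le|S|+(r^2-1)/r^2<v_{\rm LP}(S)$. If $R\subseteq S$, then $\chi(S)=|S|+1+1/r$.

First, suppose that $F\subseteq E$ is a Hamiltonian cycle. Then $S=R\cup F$ is a proper coalition that has a tour using only arcs of cost $1$. So $v_{\rm LP}(S)=|S|+1<\chi(S)$.

Conversely, suppose that $v_{\rm LP}(S)<\chi(S)$. Then $S=R\cup F$ for some $F\subseteq E$. Let $x$ be optimal for ${\rm LP}(S)$, and let $\theta$ be its total value on arcs of cost $2$. Since $v_{\rm LP}(S)=|S|+1+\theta$, we have $\theta<1/r\le1/3$.

Write $y_{ab}=x_{ab}+x_{ba}$. By (2b), the values of $y$ at each vertex sum to $2$. Applying (2c) to $\{a,b\}$ gives $y_{ab}\le1$. For $e=\{i,j\}\in F$, we have $y_{ei}+y_{ej}\ge2-\theta$, so both terms lie in $(2/3,1]$. For $i\in R\cup\{0\}$, we have

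$$2-\theta\le\sum_{e\in F:\,i\in e}y_{ei}\le2,$$

so this sum has exactly two terms. Thus $F$ is a union of disjoint cycles covering $R\cup\{0\}$.

If there were more than one cycle, let $T$ consist of the vertices and edges of one of them. No arc of cost $1$ in ${\rm LP}(S)$ leaves $T$, so (2c) would give $\theta\ge1$. Hence $F$ is a Hamiltonian cycle. □

## 6 Discussion

Theorems 4 and 7 describe two different ways in which an allocation can fail to recover the cost of the tour. In the ring game, the coalitions themselves prevent it. In the nested games, full recovery is possible, and the entire loss comes from the relaxation.

The behavior of the ring game depends on asymmetry. Any prices satisfying (6) have $p_i\ge m_i$. The spanning tree prices therefore show that the marginal costs of a symmetric game sum to at most $2v(N)$, whereas in the ring game they sum to at least $nv(N)/3$. This is also why Theorem 8 is stated for symmetric costs only. With asymmetric costs, $K/V$ can grow with $n$, so our argument no longer works with a constant depth $L$.

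The main remaining question is the worst-case guarantee for asymmetric games under the full stability constraints. It lies between $3/2$ and $\alpha_{\rm HKA}$. By Theorem 4(b), any lower bound above $3/2$, including the value $2$ suggested by Toriello and Uhan (2013), must use coalitions with between $2$ and $n-2$ players. We know of no such example, and we ask whether every asymmetric traveling salesman game has a nonempty $3/2$-core.
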